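\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\TP}{T_{\mathrm{P}}}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{algorithm}[thm]{Algorithm}

\begin{document}

\title{A short convergence proof for the computation of
$T$-optimal discriminating designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm of \cite{DMG} for local and Bayesian $T$-optimal designs is
revisited. Its convergence theorem is shown to be false as stated: in a smooth
example the efficiency of the iterates tends to $36/49$, because points of
weight zero are discarded. A short proof is given for two corrected versions.
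If these points are kept, the theorem holds for all continuous models. If they
are discarded, it holds as soon as the least squares fit is unique at one
accumulation point of the iterates. The proof needs no equivalence theorem, no
derivative and no Taylor expansion.
\end{abstract}

\section{Introduction}\label{sec1}

When several regression models are plausible, an experiment should be planned
so that its data can tell them apart. The $T$-criterion of \cite{AF} measures
this ability by the lack of fit that remains when one model is approximated by
its rival. Optimal designs for this criterion are rarely available in closed
form. \cite{DMG}, cited below as DMG, proposed to compute them by alternately
adding candidate points and optimizing the weights, and demonstrated that this
method copes with the hundreds of model comparisons generated by a prior
distribution. Their main theoretical result, Theorem~3.3, asserts that the
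criterion values tend to the optimum whenever the models are continuously
differentiable in their parameters [all references are to the arXiv version].

The proof in DMG starts from an equivalence theorem and a formula for
directional derivatives. It transfers a positive derivative from a limiting
design to the iterates by semicontinuity, converts it into a fixed gain by a
Taylor expansion, and sums the gains to reach a contradiction. The same scheme
is invoked by \cite{DGM} for the Kullback--Leibler criterion and is used by
\cite{Mogalle} for inexactly computed weights. It requires a uniform bound on
the second derivative of the criterion, which does not follow from smoothness
of the models. Related methods have been analysed for differentiable functions
of an information matrix [see \cite{Yang,Schmid}], whereas the $T$-criterion
need not be differentiable.

The purpose of this note is to replace this scheme by a short argument and to
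determine what it can prove. The statement in DMG cannot be proved verbatim,
because it is false. We show that its conclusion holds
\begin{itemize}
\item[(a)] without any additional hypothesis, and even without
differentiability, if candidate points of weight zero are kept;
\item[(b)] for the unchanged algorithm, if the least squares fit is unique at
one accumulation point of the iterates.
\end{itemize}
For the unchanged algorithm the uniqueness assumption formulated elsewhere in
DMG is also sufficient, and so is the second derivative bound. Hence no case
covered by the original argument is lost.

Besides weak compactness and the minimax theorem, both of which DMG also use,
the proof of (a) and (b) needs one elementary lemma. Its ingredients have a
history. The lemma is one half of the formula of \cite{Danskin}, with the usual
proof, and the choice of a direction by the minimax theorem is taken from the
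proof of Corollary~2.3 in DMG. In case (a) we compare two iterations that
compactness forces to be close, as in the theory of cutting planes [see
\cite{Kelley,BF}]. The closest result of this kind is due to \cite{Adam}. There
the new point is a best response to an equilibrium of the restricted game,
which need not be so for the rule of DMG. In case (b) we pass to the limit in
the inequality defining an iteration. This is the idea behind the closed maps
of \cite{Zangwill}, which have been applied to a line search method for
discriminating designs [see \cite{Aletti}]. It is also well known that
discarding constraints requires care [see \cite{Topkis,EZ}] and that
Frank--Wolfe methods can fail for nonsmooth objectives [see for example
\cite{Zhao}]. We know of no earlier counterexample for the present algorithm.

Section~\ref{sec2} fixes the notation, and Section~\ref{sec3} states the
algorithm and the convergence theorem. The counterexample is described in
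Section~\ref{sec4}. All proofs are collected in Section~\ref{sec5}.

\section{$T$-optimal discriminating designs}\label{sec2}

Let $\eta_1,\dots,\eta_\nu$ be regression functions on a compact metric space
$\X$, with compact parameter spaces $\Theta_j\subset\R^{d_j}$. Throughout,
$\eta_j$ is continuous on $\X\times\Theta_j$. This convention is tacit in DMG,
where maxima over $\X$ and limits of designs are taken. A design is a
probability measure on $\X$ with finite support.

Fix nominal parameters $\overline\theta_i$ and weights $p_{i,j}\ge0$. We
collect the parameters $\theta_{i,j}\in\Theta_j$ of all comparisons with
$p_{i,j}>0$ in one vector $\theta$, which ranges over a compact product set
$\Theta\subset\R^d$, and write
\[
\varphi(x,\theta)=\sum_{i,j}p_{i,j}
\big[\eta_i(x,\overline\theta_i)-\eta_j(x,\theta_{i,j})\big]^2,
\qquad
\varphi(\xi,\theta)=\int_\X\varphi(x,\theta)\,\xi(dx).
\]
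For any probability measure $\xi$ on $\X$, the criterion and the set of
\emph{best fits} are
\begin{equation}\label{crit}
\TP(\xi)=\min_{\theta\in\Theta}\varphi(\xi,\theta),\qquad
\Theta^*(\xi)=\{\theta\in\Theta:\varphi(\xi,\theta)=\TP(\xi)\}.
\end{equation}
Let $T^*$ be the supremum of $\TP$ over all designs, so that $T^*=\TP(\xi^*)$
for every locally $T$-optimal design $\xi^*$. A Bayesian criterion with a
finitely supported prior is again of the form \eqref{crit} [see Section~2.2 of
DMG].

New design points are located by means of the function
\begin{equation}\label{Psi}
\Psi(x,\xi)=\int_{\Theta^*(\xi)}\varphi(x,\theta)\,\hat\mu(d\theta),
\end{equation}
where $\hat\mu$ is any minimizer of
$\max_{x\in\X}\int\varphi(x,\theta)\mu(d\theta)$ among the probability measures
$\mu$ on $\Theta^*(\xi)$. DMG use one measure for each comparison. This gives
the same functions, because $\Theta^*(\xi)$ is a product set and \eqref{Psi}
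depends only on the marginals of $\hat\mu$.

The following two conditions carry the same numbers in DMG. Neither is in
force unless we say so.

\begin{assumption}\label{A1}
Every model is continuously differentiable in its parameter.
\end{assumption}

\begin{assumption}\label{A2}
Every design $\xi$ with $\TP(\xi)>0$ has exactly one best fit, and this fit is
an interior point of $\Theta$.
\end{assumption}

\section{Convergence to locally $T$-optimal designs}\label{sec3}

We restate Algorithm~3.2 of DMG, with the removal of points displayed as a
separate step.

\begin{algorithm}[\cite{DMG}]\label{alg}{\rm
Choose a design $\xi_0$ with $\TP(\xi_0)>0$ and put
$\mathcal S_0=\operatorname{supp}\xi_0$. For $s=0,1,\dots$ proceed as follows.
\begin{itemize}
\item[(1)] Put $\mathcal S_{s+1}=\mathcal S_s\cup\mathcal E_s$, where
$\mathcal E_s$ consists of the local maximum points of $\Psi(\cdot,\xi_s)$.
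\item[(2)] Let $\xi_{s+1}$ be any maximizer of $\TP$ among the designs on
$\mathcal S_{s+1}$.
\item[(3)] Replace $\mathcal S_{s+1}$ by $\operatorname{supp}\xi_{s+1}$.
\end{itemize}}
\end{algorithm}

As in DMG, Step~2 presupposes that $\mathcal E_s$ is finite. The only other
property of this set that we use is that it contains the global maximum points.

\begin{thm}\label{main}
The designs generated by Algorithm~\ref{alg} satisfy
\[
\lim_{s\to\infty}\TP(\xi_s)=T^*
\]
in each of the following cases.
\begin{itemize}
\item[(a)] Step 3 is omitted.
\item[(b)] Some weak accumulation point $\bar\xi$ of $(\xi_s)$ has exactly one
best fit.
\end{itemize}
\end{thm}

\begin{cor}\label{cor}
Under Assumption~\ref{A2}, Algorithm~\ref{alg} with Step~3 satisfies
$\TP(\xi_s)\to T^*$.
\end{cor}

The corollary is immediate from (b) if accumulation points count as designs,
as they do in the proof in DMG. In Section~\ref{sec53} we show that it remains
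true if Assumption~\ref{A2} is restricted to finite supports. We also show
there that Step~3 is harmless if it is executed rarely enough, or if the second
derivative bound of DMG holds.

\begin{rem}{\rm
The proofs use only the continuity of $\varphi$. They therefore also apply to
the criterion of \cite{DGM} whenever the Kullback--Leibler distances are
jointly continuous.}
\end{rem}

\section{A counterexample}\label{sec4}

Theorem~3.3 of DMG claims that $\TP(\xi_s)\to T^*$ for Algorithm~\ref{alg},
including Step~3, under Assumption~\ref{A1} alone. In the following example the
iterates run around a triangle, as in the game of rock, paper and scissors.
Each one displaces its predecessor by an ever smaller margin.

Let $\Delta$ be the triangle of probability vectors $u=(u_0,u_1,u_2)$, with
vertices $e_0,e_1,e_2$. Indices of coordinates and vertices are read modulo
$3$. Take $\nu=2$, let $p_{1,2}=1$ be the only nonzero weight, and put
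$\X=\Theta_2=\Delta\times[-\frac12,\frac12]$. For $x=(u,t)$ and
$\theta=(v,\tau)$ define $\eta_1\equiv0$ and
\begin{equation}\label{ex}
\eta_2(x,\theta)=2+\sum_{k=0}^2u_k\,(v_{k-1}+t^2v_{k+1})+(\tau-t)^2-4t^2 .
\end{equation}
Both models are polynomials, so Assumption~\ref{A1} holds. Finally, let
\[
t_s=\tfrac12\big(-\tfrac13\big)^s,\qquad z_s=(e_s,t_s),
\]
and denote the one-point design at $x$ by $\delta_x$.

\begin{prop}\label{prop}
In this example Algorithm~\ref{alg}, started at $\xi_0=\delta_{z_0}$, yields
$\xi_s=\delta_{z_s}$ for all $s$. Moreover,
\[
\TP(\xi_s)=(2-9^{-s})^2\longrightarrow4,\qquad\text{whereas}\qquad
T^*=\tfrac{49}{9}.
\]
\end{prop}

No ties occur in this run: the best fit, the local maximum point and the
optimal weights are unique in every iteration. Thus uniqueness at the iterates
cannot replace the condition in Theorem~\ref{main}(b). That condition fails
here, because the best fits at the accumulation point $\delta_{(e_k,0)}$ form
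the edge $\{(v,0):v_{k-1}=0\}$.

\section{Proofs}\label{sec5}

Two standard facts will be used.

\emph{Weak compactness.} Every sequence of probability measures on $\X$ has a
weakly convergent subsequence. If $\zeta_n\to\zeta$ weakly, then
$\varphi(\zeta_n,\cdot)\to\varphi(\zeta,\cdot)$ uniformly on $\Theta$, since
these functions are equicontinuous. In particular, $\TP$ is weakly continuous.

\emph{The minimax theorem} [see \cite{Glicksberg}]. For a nonempty compact set
$M\subset\Theta$,
\[
\max_\zeta\min_{\theta\in M}\varphi(\zeta,\theta)
=\min_\mu\max_{x\in\X}\int_M\varphi(x,\theta)\,\mu(d\theta),
\]
where $\zeta$ and $\mu$ range over the probability measures on $\X$ and $M$,
and the extrema are attained.

\subsection{An auxiliary result}\label{sec51}

\begin{lemma}\label{lem}
Let $\xi,\zeta$ be probability measures on $\X$ and let $c\in\R$. If
\[
\TP\big((1-\alpha)\xi+\alpha\zeta\big)\le(1-\alpha)\TP(\xi)+\alpha c
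\qquad\text{for all }\alpha\in(0,1],
\]
then $\varphi(\zeta,\theta)\le c$ for some $\theta\in\Theta^*(\xi)$.
\end{lemma}

\noindent\textbf{Proof.}
A best fit $\theta_\alpha$ for the mixture satisfies
\[
(1-\alpha)\varphi(\xi,\theta_\alpha)+\alpha\varphi(\zeta,\theta_\alpha)
\le(1-\alpha)\TP(\xi)+\alpha c .
\]
Since $\varphi(\xi,\theta_\alpha)\ge\TP(\xi)$, we get
$\varphi(\zeta,\theta_\alpha)\le c$. An accumulation point $\theta$ of
$\theta_\alpha$ as $\alpha\to0$ inherits this inequality, and the display gives
$\varphi(\xi,\theta)\le\TP(\xi)$. \hfill$\Box$

\subsection{Proofs of the main results}\label{sec52}

\textbf{Proof of Theorem~\ref{main}.}
The design $\xi_s$ competes in Step~2, so $\TP(\xi_s)$ increases to a limit
$L\le T^*$. Put $m_s=\max_x\Psi(x,\xi_s)$. By \eqref{crit} and \eqref{Psi},
every design $\xi$ satisfies $\TP(\xi)\le\int\Psi(x,\xi_s)\,\xi(dx)\le m_s$.
The minimax theorem with $M=\Theta^*(\xi_s)$ therefore provides a probability
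measure $\zeta_s$ with
\begin{equation}\label{low}
\varphi(\zeta_s,\theta)\ge m_s\ge T^*\qquad
\text{for all }\theta\in\Theta^*(\xi_s).
\end{equation}
Integration with respect to $\hat\mu$ gives
$\int\Psi(x,\xi_s)\,\zeta_s(dx)\ge m_s$. Hence $\zeta_s$ is concentrated on the
global maximum points of $\Psi(\cdot,\xi_s)$, which lie in $\mathcal E_s$.

\smallskip
(a) Let $r<s$. The design $\xi_s$ is optimal on
$\mathcal S_s\supset\mathcal E_r$, so mixing it with $\zeta_r$ cannot improve
it. Lemma~\ref{lem} with $c=L$ gives $\theta\in\Theta^*(\xi_s)$ with
$\varphi(\zeta_r,\theta)\le L$. Subtracting this from \eqref{low}, we obtain
\begin{equation}\label{gap}
T^*-L\le\|\varphi(\zeta_s,\cdot)-\varphi(\zeta_r,\cdot)\|_\infty .
\end{equation}
The right-hand side tends to $0$ as $r,s\to\infty$ along a weakly convergent
subsequence of $(\zeta_s)$.

\smallskip
(b) Step~2 guarantees
\begin{equation}\label{step}
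\TP\big((1-\alpha)\xi_s+\alpha\zeta_s\big)\le\TP(\xi_{s+1})\le L
\qquad(0\le\alpha\le1).
\end{equation}
Choose $\theta_s\in\Theta^*(\xi_s)$ and a subsequence along which
$(\xi_s,\zeta_s,\theta_s)\to(\bar\xi,\bar\zeta,\bar\theta)$. Then
$\varphi(\bar\xi,\bar\theta)=L=\TP(\bar\xi)$, so $\bar\theta$ is the unique
best fit for $\bar\xi$. In the limit, \eqref{step} becomes the hypothesis of
Lemma~\ref{lem} for $\bar\xi$, $\bar\zeta$ and $c=L$. Together with the limit
of \eqref{low}, the lemma yields
$T^*\le\varphi(\bar\zeta,\bar\theta)\le L$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop}.}
We have $\eta_2\ge1$, so values of $\varphi=\eta_2^2$ are ordered in the same
way as values of $\eta_2$. Since $t_s\ne0$, the function
\[
\eta_2(z_s,\theta)=2+v_{s-1}+t_s^2v_{s+1}+(\tau-t_s)^2-4t_s^2
\]
has the unique minimizer $\theta=z_s$. Therefore
$\TP(\delta_{z_s})=(2-4t_s^2)^2=(2-9^{-s})^2>0$, and $\Psi(x,\delta_{z_s})$ is
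the square of
\[
\eta_2(x,z_s)=2+u_{s+1}+t^2u_{s-1}+t_s^2-2t_st-3t^2 .
\]
This expression is affine in $u$, and $t^2<1$, so a local maximum requires
$u=e_{s+1}$. For this $u$ it is strictly concave in $t$, with maximum at
$-t_s/3=t_{s+1}$. Consequently, if $\xi_s=\delta_{z_s}$, then Step~2 optimizes
over the designs on $\{z_s,z_{s+1}\}$. Now
\[
\eta_2(z_s,z_{s+1})=2-11t_{s+1}^2<2-4t_{s+1}^2=\eta_2(z_{s+1},z_{s+1}).
\]
Every such design $\xi$ with positive weight at $z_s$ thus satisfies
$\TP(\xi)\le\varphi(\xi,z_{s+1})<\TP(\delta_{z_{s+1}})$. Hence
$\xi_{s+1}=\delta_{z_{s+1}}$, and Step~3 removes $z_s$.

Finally, for $z=((\frac13,\frac13,\frac13),0)$ and all $x,\theta$ we have
\[
\eta_2(x,z)=\tfrac73-\tfrac83t^2\le\tfrac73\le\tfrac73+\tau^2=\eta_2(z,\theta).
\]
It follows that $\delta_z$ is optimal and $T^*=49/9$. \hfill$\Box$

\subsection{Complements}\label{sec53}

Nothing in this subsection is needed for Theorem~\ref{main}.

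\begin{rem}{\rm
Part (a) remains true if Step~3 is merely skipped during arbitrarily long runs
of consecutive iterations, for instance if it is executed only when $s$ is a
square. Indeed, the functions $\varphi(\zeta,\cdot)$ form a compact subset of
$C(\Theta)$, which can be covered by $N=N(\varepsilon)$ sets of diameter at
most $\varepsilon$. A run of $N+1$ iterations without removal contains indices
$r<s$ for which $\varphi(\zeta_r,\cdot)$ and $\varphi(\zeta_s,\cdot)$ lie in
the same set. The derivation of \eqref{gap} applies to this pair and gives
$T^*-L\le\varepsilon$.}
\end{rem}

\begin{rem}{\rm
Put $h_s(\alpha)=\TP((1-\alpha)\xi_s+\alpha\zeta_s)$. The Taylor expansion in
DMG uses a constant $K$ such that, for infinitely many $s$,
\[
h_s(\alpha)\ge h_s(0)+\alpha h_s'(0)-\tfrac12K\alpha^2\qquad(0\le\alpha\le1).
\]
If such a constant exists, the algorithm converges with Step~3. Indeed, $h_s$
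is concave, so Lemma~\ref{lem} applies with $c=h_s(0)+h_s'(0)$, and
\eqref{low} gives $h_s'(0)\ge T^*-L$. By \eqref{step},
\[
\alpha(T^*-L)\le L-\TP(\xi_s)+\tfrac12K\alpha^2 .
\]
Now let $s\to\infty$, divide by $\alpha$ and let $\alpha\to0$. In particular,
no such constant exists in the example of Section~\ref{sec4}.}
\end{rem}

\noindent\textbf{Proof of Corollary~\ref{cor}.}
Every accumulation point has criterion value $L>0$. If one of them has finite
support, Theorem~\ref{main}(b) applies. We reduce the general case to this one.
For $s\ge1$ put $T_s=\TP(\xi_s)$, which is the maximum of $\TP$ among the
designs on $\operatorname{supp}\xi_s$. Let $\xi_s'$ attain this maximum with
the smallest possible number $n$ of support points.

Suppose that $n\ge d+2$. The designs on these $n$ points with $\TP\ge T_s/2$
form a compact convex set $C$ of dimension $n-1$, with $\xi_s'$ in its relative
interior. On $C$ the best fit is unique, and hence continuous. The
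Borsuk--Ulam theorem [\cite{Borsuk}] states that a continuous map from the
sphere $S^m$ to $\R^d$, $m\ge d$, takes equal values at some pair of antipodes.
Parametrizing the boundary of $C$ by directions from $\xi_s'$, we obtain a
chord through $\xi_s'$ whose ends have the same best fit. On this chord $\TP$
is affine and has an interior maximum, so it is constantly $T_s$. A boundary
point of $C$ with $\TP>T_s/2$ has a zero weight, which contradicts the
minimality of $n$. Thus $n\le d+1$.

A best fit $\theta_s$ for $(\xi_s+\xi_s')/2$ satisfies
$\varphi(\xi_s,\theta_s)+\varphi(\xi_s',\theta_s)\le2T_s$, so it is a best fit
for both designs. Moreover, \eqref{step} holds with $\xi_s'$ in place of
$\xi_s$. The proof of (b) therefore applies to $(\xi_s',\zeta_s,\theta_s)$, and
now $\bar\xi$ has at most $d+1$ support points. \hfill$\Box$

\begin{small}
\begin{thebibliography}{}

\bibitem[Adam et~al., 2021]{Adam}
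Adam, L., Hor\v{c}\'{\i}k, R., Kasl, T., and Kroupa, T. (2021).
Double oracle algorithm for computing equilibria in continuous games.
{\em Proceedings of the AAAI Conference on Artificial Intelligence}, 35.
arXiv:2009.12185.

\bibitem[Aletti et~al., 2016]{Aletti}
Aletti, G., May, C., and Tommasi, C. (2016).
KL-optimum designs: theoretical properties and practical computation.
{\em Statistics and Computing}, 26:107--117. arXiv:1212.3556.

\bibitem[Atkinson and Fedorov, 1975]{AF}
Atkinson, A.~C. and Fedorov, V.~V. (1975).
The design of experiments for discriminating between two rival models.
{\em Biometrika}, 62:57--70.

\bibitem[Blankenship and Falk, 1976]{BF}
Blankenship, J.~W. and Falk, J.~E. (1976).
Infinitely constrained optimization problems.
{\em Journal of Optimization Theory and Applications}, 19:261--281.

\bibitem[Borsuk, 1933]{Borsuk}
Borsuk, K. (1933).
Drei S\"atze \"uber die $n$-dimensionale euklidische Sph\"are.
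{\em Fundamenta Mathematicae}, 20:177--190.

\bibitem[Danskin, 1966]{Danskin}
Danskin, J.~M. (1966).
The theory of max-min, with applications.
{\em SIAM Journal on Applied Mathematics}, 14:641--664.

\bibitem[Dette et~al., 2015a]{DMG}
Dette, H., Melas, V.~B., and Guchenko, R. (2015a).
Bayesian $T$-optimal discriminating designs.
{\em Annals of Statistics}, 43:1959--1985. arXiv:1412.2548.

\bibitem[Dette et~al., 2015b]{DGM}
Dette, H., Guchenko, R., and Melas, V.~B. (2015b).
Efficient computation of Bayesian optimal discriminating designs.
arXiv:1508.00279.

\bibitem[Eaves and Zangwill, 1971]{EZ}
Eaves, B.~C. and Zangwill, W.~I. (1971).
Generalized cutting plane algorithms.
{\em SIAM Journal on Control}, 9:529--542.

\bibitem[Glicksberg, 1952]{Glicksberg}
Glicksberg, I.~L. (1952).
A further generalization of the Kakutani fixed point theorem, with application
to Nash equilibrium points.
{\em Proceedings of the American Mathematical Society}, 3:170--174.

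\bibitem[Kelley, 1960]{Kelley}
Kelley, J.~E. (1960).
The cutting-plane method for solving convex programs.
{\em Journal of the Society for Industrial and Applied Mathematics},
8:703--712.

\bibitem[Mogalle et~al., 2022]{Mogalle}
Mogalle, D., Seufert, P., Schwientek, J., Bortz, M., and K\"ufer, K.-H. (2022).
Computing T-optimal designs via nested semi-infinite programming and twofold
adaptive discretization. arXiv:2208.13439.

\bibitem[Schmid et~al., 2024]{Schmid}
Schmid, J., Seufert, P., and Bortz, M. (2024).
Adaptive discretization algorithms for locally optimal experimental design.
arXiv:2406.01541.

\bibitem[Topkis, 1970]{Topkis}
Topkis, D.~M. (1970).
Cutting-plane methods without nested constraint sets.
{\em Operations Research}, 18:404--413.

\bibitem[Yang et~al., 2013]{Yang}
Yang, M., Biedermann, S., and Tang, E. (2013).
On optimal designs for nonlinear models: A general and efficient algorithm.
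{\em Journal of the American Statistical Association}, 108:1411--1420.

\bibitem[Zangwill, 1969]{Zangwill}
Zangwill, W.~I. (1969).
{\em Nonlinear Programming: A Unified Approach}.
Prentice-Hall, Englewood Cliffs.

\bibitem[Zhao and Gordon, 2017]{Zhao}
Zhao, H. and Gordon, G. (2017).
Frank-Wolfe optimization for symmetric-NMF under simplicial constraint.
arXiv:1706.06348.

\end{thebibliography}
\end{small}
\end{document}
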